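# Predicting Changing Dependencies in Any Bounded Symmetric Convex Class: Minimax Regret up to a Sharp Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online regression with square loss when the best decision rule changes with time. Signals are arbitrary, outcomes lie in $[-1,1]$, and the rules come from any convex symmetric class of $[-1,1]$-valued functions. We express the minimax regret against changing rules through the static regret, that is, the minimax regret against fixed rules. Against sequences with $m$ constant pieces in $T$ trials, it equals $m$ times the static regret over $T/m$ trials, up to an absolute constant. Against sequences of bounded path length, in any norm, the static regrets of the class and of its intersections with norm balls determine it up to a factor $O(\log T)$. This factor cannot be improved. We derive exact rates for Hölder classes, outside two critical cases, and nearly exact rates for call prices on a bounded asset. The strategies we construct are not computationally efficient.

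## 1 Introduction

Suppose that outcomes must be predicted from signals online, while the rule connecting the two keeps moving. Busuttil and Kalnishkan [1] proposed KAARCh for this problem. It writes the current rule as a sum of past changes, each lying in a reproducing kernel Hilbert space (RKHS), and merges all such sums under a Gaussian prior. Their application, the prediction of implied volatility without a model, points to a wider question. Given a class of rules and a way of measuring change, how much harder is it to compete with changing rules than with fixed ones?

In Sect. 3 we answer this for square loss, bounded outcomes, and every bounded convex symmetric class $K$. Let $R(n,F)$ be the minimax regret over $n$ trials against fixed rules from $F$. Let $D(T,P)$ be the minimax regret over $T$ trials against sequences in $K$ whose path length, in a given norm, is at most $P$. For $T$ a power of two and $m=1,2,4,\dots,T$, put
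$$M_m=m\,R(T/m,K_m),$$
where $K_1=K$ and otherwise $K_m=\{f\in K:\|f\|\le P/m\}$. Our main result is
$$\tfrac1{16}\max_m M_m\le D(T,P)\le C\sum_m M_m ,$$
with an absolute constant $C$. Nothing is assumed about dimension, inner products, entropy or the signals, and the norm may be replaced by a more general cost of change. On the way we show that, for these classes, not knowing the times of abrupt changes costs only a constant factor.

Sect. 4 treats particular classes. Two artificial ones show that the logarithmic gap between the two sides is unavoidable. For Hölder classes the two sides agree, apart from two critical cases. Finally, for an asset with a bounded price, tracking a whole arbitrage-free curve of call prices under Wasserstein drift is as easy as tracking one price, up to logarithms.

## 2 Background

On each trial $t=1,\dots,T$, Statistician receives a signal $x_t$ from a set $X$, predicts $\gamma_t\in\mathbb R$, and then sees an outcome $y_t\in[-1,1]$. The loss of a strategy $S$ is $L_T(S)=\sum_t(y_t-\gamma_t)^2$.

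A *decision rule* is a function $X\to[-1,1]$. A *predictor* is a sequence of rules $f=(f_1,\dots,f_T)$, and its loss is $L_T(f)=\sum_t(y_t-f_t(x_t))^2$. We say that $S$ *guarantees* $\rho$ against $f$ if $L_T(S)\le L_T(f)+\rho$ for all signals and outcomes.

The *minimax regret* $\mathrm{Reg}(\mathcal G)$ of a class of predictors is the infimum of those $\rho$ that one strategy guarantees against all of $\mathcal G$. We speak as if this infimum were attained. Each construction uses finitely many such strategies, so the resulting error can be made arbitrarily small. The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise.

### 2.1 Static and Changing Predictors

For a class $F$ of rules, $R(n,F)$ is the minimax regret over $n$ trials against the constant sequences in $F$. The class is *symmetric* if $F=-F$. We use two elementary facts.

- $R(n,F)$ is nondecreasing in $n$. Indeed, an extra trial with $y=f(x)$ does not reduce the regret against $f$.
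- If the trials are cut into consecutive blocks and the predictor can be chosen separately on each, then the minimax regret is at least the sum of those of the blocks. To see this, fix bad data for the first block, then bad data for the strategy's continuation, and so on. We call this *concatenation*.

A *cost of change* on a class $K$ is a function $\psi:\operatorname{span}K\to[0,\infty]$ such that $\psi(0)=0$, $\psi(-h)=\psi(h)$, and every set $\{\psi\le r\}$ is convex. The *variation* of a predictor is
$$V(f)=\max_{t_0<\dots<t_k}\ \sum_{i=1}^k\psi(f_{t_i}-f_{t_{i-1}}),$$
where $k$ is arbitrary. For a seminorm $\psi$ this is the path length. For the indicator of $h\neq0$ it is the number of changes, and for $\psi=\|\cdot\|^q$ it is the $q$-th power of the $q$-variation.

We write $D(T,P)$ for the minimax regret against the predictors with all $f_t\in K$ and $V(f)\le P$. It is nondecreasing in $T$, and restarting shows that it at most doubles when $T$ doubles. We therefore take $T\ge2$ to be a power of two. The letter $m$ always ranges over $1,2,4,\dots,T$.

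### 2.2 The Aggregating Algorithm (AA)

Given a prior $\pi$ on a pool of strategies, the AA [2] achieves
$$L_T(\mathrm{AA})\le-2\ln\int e^{-L_T(\omega)/2}\,\pi(d\omega).\tag{1}$$
In particular, merging $N$ strategies costs at most $2\ln N$.

### 2.3 Sequential Rademacher Complexity

Let $\xi_1,\xi_2,\dots$ be independent uniform signs. Following [3], put
$$\mathrm{Rad}(\mathcal G)=\sup\ \mathbb E\sup_{f\in\mathcal G}\sum_t\xi_tf_t(x_t),$$
where the outer supremum is over all ways of choosing $x_t$ as a function of $\xi_1,\dots,\xi_{t-1}$. We write $\mathrm{Rad}_n(F)$ for constant sequences over $n$ trials. The next lemma is the relaxation argument of [4].

**Lemma 1.** *Let the predictors in $\mathcal G$ be bounded by $b\le1$. There is a strategy with $|\gamma_t|\le b$ such that, for all signals, all $z_t\in[-1,1]$ revealed after $\gamma_t$, and all $f\in\mathcal G$,*
$$\sum_tz_t\,(f_t(x_t)-\gamma_t)\le\mathrm{Rad}(\mathcal G).$$
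*Moreover, $\mathrm{Reg}(\mathcal G)\le4\,\mathrm{Rad}(\mathcal G)$.*

*Proof.* Let
$$W_t=\sup\ \mathbb E\sup_f\Big[\sum_{s\le t}z_sf_s(x_s)+\sum_{s>t}\xi_sf_s(x_s)\Big],$$
with the outer supremum over the choice of future signals. As a function of $z_t$ this is convex and $b$-Lipschitz. Predict $\gamma_t=(W_t(1)-W_t(-1))/2$. Then
$$W_t(z_t)-z_t\gamma_t\le\tfrac12\big(W_t(1)+W_t(-1)\big)\le W_{t-1},$$
and summing gives the first claim. For the second, take $z_t=(y_t-\gamma_t)/2$ and use
$$(y-\gamma)^2-(y-u)^2\le2(y-\gamma)(u-\gamma).\tag{2}$$
∎

### 2.4 KAARCh and Later Methods

The regret of KAARCh [1] is bounded by a weighted sum of the squared RKHS norms of the changes, plus a log-determinant. For abrupt changes, classical tracking methods [5, 6] pay a term of order $\ln(T/m)$ to locate each change. Pasteris et al. [7] removed the corresponding logarithm from the square-root bounds of online convex optimisation.

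For path length in finite dimension, Baby and Wang [8] obtained the rate $T^{1/3}P^{2/3}$ up to logarithms. Its dependence on the dimension was improved in [9] and, for exp-concave losses, settled up to logarithms in [10]. Kernel classes are treated in [11] by restarts and in [12] by discounting. The drift terms in [12] are of order $\sqrt{TP}$ or larger.

The closest general results are three reductions. Jacobsen et al. [13] turn a changing predictor into a fixed element of a larger function space. The papers [14] and [15] reduce dynamic regret on Euclidean domains to switching regret and to interval regret, respectively. These last two pay for learning the whole class again on each piece, which can be polynomially too much for a nonparametric class (see Sect. 4.2). Static regret for general classes is studied in [16, 17]. We know of no published two-sided description of $D(T,P)$ in comparable generality.

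## 3 Methods

We first treat predictors with few changes. We then write an arbitrary predictor as a sum of such predictors, so that the more often a summand changes, the smaller its values are.

### 3.1 Predictors with Few Changes

Let $F^{[m]}$ be the class of predictors with values in $F$ and at most $m$ constant pieces.

**Theorem 1.** *For every convex symmetric class $F$ of decision rules and all powers of two $m\le T$,*
$$m\,R(T/m,F)\le\mathrm{Reg}(F^{[m]})\le C\,m\,R(T/m,F).$$

The absence of an additive term is essential for Sect. 3.2. There the theorem is applied to classes whose static regret per piece may be far below one.

In the next two lemmas, $F$ is convex and symmetric, $b=\sup_{f\in F,\,x\in X}|f(x)|>0$, and $\mathrm{Rad}_n=\mathrm{Rad}_n(F)$.

**Lemma 2.** *For all positive integers $k$ and $n$:*

*(a) $\mathrm{Rad}_{kn}\ge\sqrt{k/2}\,\mathrm{Rad}_n$, and in particular $\mathrm{Rad}_n\ge b\sqrt{n/2}$;*

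*(b) if $nb^2\le1$, then $R(n,F)\ge\frac12\mathrm{Rad}_n$;*

*(c) $R(n,F)\ge\frac34\ln(1+nb^2/30)$.*

*Proof.* (a) Repeat each signal $k$ times. The sum of the signs in block $i$ can be written as $A_i\xi_i'$, where $A_i\ge0$ and $\xi'_i$ is a uniform sign independent of $A_i$. (If the sum is zero, let $\xi_i'$ be the first sign of the block.) Choose the signals as functions of the earlier $\xi'_i$. By Jensen's inequality, replacing each $A_i$ by its mean does not increase the expected supremum. Khintchine's inequality gives $\mathbb EA_i\ge\sqrt{k/2}$. The second claim follows from $\mathrm{Rad}_1=b$.

(b) With $y_t=\xi_t$, every strategy has expected loss at least $n$. Hence $R(n,F)\ge2\,\mathrm{Rad}_n-nb^2$. By (a), $nb^2\le b\sqrt n\le\sqrt2\,\mathrm{Rad}_n$.

(c) There is a signal at which the rules take all values $\theta\in[-b/2,b/2]$. Repeat this signal. Draw $\theta$ from the density $(2/b)\cos^2(\pi\theta/b)$, and let the outcomes be conditionally independent signs with mean $\theta$. The expected regret against a rule with value $\theta$ is $\sum_t\mathbb E(\gamma_t-\theta)^2$.

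The van Trees inequality [18] states that an estimator based on $k$ outcomes has mean squared error at least $1/(k\,\mathbb EI(\theta)+J)$. Here $I(\theta)=1/(1-\theta^2)\le4/3$ is the Fisher information of one outcome, and $J=4\pi^2/b^2\le40/b^2$ is that of the prior. Sum over $k=0,\dots,n-1$ and compare with the integral. ∎

**Lemma 3.** *If $T=mn$, then $\mathrm{Rad}(F^{[m]})\le30\,m\,\mathrm{Rad}_n$.*

*Proof.* For $u=0,\dots,\log_2n$, let level $u$ consist of the $m2^u$ dyadic intervals of length $n_u=n2^{-u}$. Given $f\in F^{[m]}$, start from level 0 and keep halving every interval on which $f$ is not constant. Fewer than $m$ intervals are halved at each level. So $f$ is constant on the members of a partition that has at most $2m$ intervals of each level.

We control these intervals through a regret inequality, a device used in [19]. On an interval $I$ of level $u$, run the strategy of Lemma 1 for $F$ with $z_t=\xi_t$, and put $Z_I=\sum_{t\in I}\xi_t\gamma_t$. Then
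$$\sup_{g\in F}\sum_{t\in I}\xi_tg(x_t)\le\mathrm{Rad}_{n_u}+Z_I .$$
The $\gamma_t$ are predictable and bounded by $b$. Step $j+1$ therefore adds at most $(6j+1)b^4$ to the fourth moment, and $\mathbb EZ_I^4\le3b^4n_u^2$.

By Hölder's inequality, any $2m$ or fewer intervals of level $u$ contribute at most
$$2m\,\mathrm{Rad}_{n_u}+(2m)^{3/4}\Big(\sum_{I\text{ of level }u}Z_I^4\Big)^{1/4}.$$
This does not depend on $f$. By Jensen's inequality and Lemma 2(a), its expectation is at most
$$2m\,\mathrm{Rad}_{n_u}+24^{1/4}mb\sqrt n\,2^{-u/4}\le\sqrt2\,\big(2\cdot2^{-u/2}+24^{1/4}2^{-u/4}\big)\,m\,\mathrm{Rad}_n .$$
Summing over $u$ proves the lemma. ∎

*Proof of Theorem 1.* The lower bound is concatenation. For the upper bound let $n=T/m$. The case $b=0$ is trivial. If $nb^2\le1$, then Lemmas 1, 3 and 2(b) give
$$\mathrm{Reg}(F^{[m]})\le240\,m\,R(n,F).\tag{3}$$

Now let $nb^2>1$. Let $w$ be the largest power of two with $wb^2\le1$, so that $1\le w<n$ and $1/w<2b^2$. Cut the trials into cells of length $w$. For each set $E$ of $m$ cells, define a strategy $S_E$ as follows.

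- On the $mw$ trials in $E$, taken as one sequence, it runs the strategy given by (3) with $w$ in place of $n$.
- The other trials form at most $m+1$ runs. Cutting them at the multiples of $n$ leaves at most $2m$ runs of length at most $n$. On each of these it runs a fresh static minimax strategy.

Given $f\in F^{[m]}$, choose $E$ to contain every $t$ with $f_t\ne f_{t-1}$. Then $f$ is constant on each run and has at most $m$ pieces on $E$. So $S_E$ guarantees $240\,mR(w,F)+2mR(n,F)\le242\,mR(n,F)$ against $f$.

There are at most $(en/w)^m$ sets $E$. Merging the $S_E$ by the AA costs at most $2m\ln(2e\,nb^2)$. Since $nb^2>1$, Lemma 2(c) bounds this by $CmR(n,F)$. ∎

### 3.2 Predictors of Bounded Variation

**Theorem 2.** *Let $K$ be a convex symmetric class of decision rules, let $\psi$ be a cost of change, let $P>0$, and let $T$ be a power of two. For $m=1,2,4,\dots,T$ put $M_m=m\,R(T/m,K_m)$, where*
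$$K_1=K,\qquad K_m=\{h\in K:\psi(h)\le P/m\}\quad(m\ge2).$$
*Then*
$$\frac1{16}\max_mM_m\ \le\ D(T,P)\ \le\ C\sum_mM_m\ \le\ C\,(1+\log_2T)\max_mM_m .$$

The proof needs a way of adding strategies. For linear losses one can simply add their predictions (see [20]), but linearising the square loss gives up its fast rates. Instead, each strategy will be shown its own prediction plus a share of the common residual, as in backfitting [21], rounded at random to a sign. The AA then removes the randomness, in the manner of [6].

**Lemma 4.** *For any strategies $S_1,\dots,S_k$ there is a strategy $S$ with the following property. If each $S_i$ guarantees $\rho_i$ against a predictor $f^i$ bounded by $1/2$, then $S$ guarantees $8\sum_i\rho_i$ against $\sum_if^i$.*

*Proof.* We may assume that each $S_i$ predicts in $[-\frac12,\frac12]$. Indeed, when it predicts $\gamma>\frac12$, output $\frac12$ and show it $y'=\min(y,\frac12)$. For $|u|\le\frac12$,
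$$(y-\tfrac12)^2-(y-u)^2\le(y'-\tfrac12)^2-(y'-u)^2\le(y'-\gamma)^2-(y'-u)^2,$$
so the guarantee is kept. The case $\gamma<-\frac12$ is symmetric.

Consider the following randomised strategy. On trial $t$ it passes $x_t$ to each $S_i$ and receives $\gamma^i_t$. It predicts $\bar\Gamma_t$, which is $\Gamma_t=\sum_i\gamma_t^i$ clipped to $[-1,1]$. On seeing $y_t$ it computes $g_t=y_t-\bar\Gamma_t\in[-2,2]$. It then shows each $S_i$, independently, an outcome $z^i_t\in\{-1,1\}$ with mean $\gamma_t^i+g_t/8\in[-\frac34,\frac34]$. Let $S$ be the AA applied to the pool of all random seeds of this strategy.

Fix the data, and let $Q$ be the law of the array $(z^i_t)$. Put $u_t^i=f^i_t(x_t)$ and $e^i_t=u^i_t-\gamma^i_t$. Let $Q'$ be the law obtained by using the conditional means $u_t^i+g_t/8$ instead, and write $\mathbb E'$ for expectation under $Q'$. By (1) and Jensen's inequality,
$$L_T(S)\le\mathbb E'\sum_t(y_t-\bar\Gamma_t)^2+2\,\mathrm{KL}(Q'\|Q).\tag{4}$$
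The divergence of a sign with mean $a'$ from one with mean $a$ is at most $(a'-a)^2/(1-a^2)$. The chain rule therefore gives
$$\mathrm{KL}(Q'\|Q)\le\tfrac{16}7\,\mathbb E'\sum_{i,t}(e^i_t)^2 .\tag{5}$$

The guarantee of $S_i$ holds for every sequence of signs, so $\sum_te_t^i(2z^i_t-u^i_t-\gamma^i_t)\le\rho_i$. Both $e_t^i$ and $g_t$ are determined by the earlier signs. Taking expectations yields
$$\mathbb E'\sum_t\big((e_t^i)^2+g_te_t^i/4\big)\le\rho_i.\tag{6}$$

Finally, $|y_t|\le1$ implies $g_t(\Gamma_t-\bar\Gamma_t)\le0$. By (2),
$$(y_t-\bar\Gamma_t)^2-\Big(y_t-\sum_iu_t^i\Big)^2\le2g_t\Big(\sum_iu^i_t-\bar\Gamma_t\Big)\le2g_t\sum_ie^i_t .$$
Together with (4) and (5), this bounds the regret of $S$ by
$$\sum_i\mathbb E'\sum_t\big(2g_te^i_t+\tfrac{32}7(e^i_t)^2\big),$$
which is at most $8\sum_i\rho_i$ by (6). ∎

*Proof of Theorem 2. Lower bound.* Constant predictors give $D(T,P)\ge M_1$. For $m\ge2$, cut the trials into $m$ equal blocks and choose a rule from $\frac12K_m$ on each. The difference of any two such rules lies in $K_m$. Along any subsequence fewer than $m$ differences are nonzero, so the variation is at most $P$. Concatenation gives
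$$D(T,P)\ge m\,R(T/m,\tfrac12K_m).$$
Writing $h=h/2+h/2$ in Lemma 4 gives $R(n,K_m)\le16\,R(n,\frac12K_m)$, and the bound follows.

*Upper bound.* Let $f$ take values in $K$ and have $V(f)\le P$. We use the stopping-time approximations familiar from the theory of $q$-variation [22]. For $2\le m\le T$, set $f^{(m)}_1=f_1$ and
$$f_t^{(m)}=\begin{cases}f^{(m)}_{t-1}&\text{if }\psi\big(f_t-f^{(m)}_{t-1}\big)\le P/m,\\ f_t&\text{otherwise.}\end{cases}$$
Each update adds more than $P/m$ to a single sum in the definition of $V(f)$. Hence $f^{(m)}$ has at most $m$ pieces. Also $\psi(f_t-f_t^{(m)})\le P/m$ for all $t$.

Put $f^{(1)}=0$ and $f^{(2T)}=f$, and define
$$h^{(m)}=\tfrac14\big(f^{(2m)}-f^{(m)}\big),\qquad\text{so that}\qquad f=4\sum_mh^{(m)}.$$
By convexity and symmetry, $2h_t^{(m)}\in K$. For $m\ge2$ this rule is the midpoint of $f^{(2m)}_t-f_t$ and $f_t-f^{(m)}_t$, so its cost is at most $P/m$. Thus $h^{(m)}$ takes values in $\frac12K_m\subseteq K_m$, is bounded by $1/2$, and has at most $m'=\min(4m,T)$ pieces.

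The class $K_m$ is convex and symmetric. Theorem 1 gives a strategy, independent of $f$, which guarantees
$$Cm'R(T/m',K_m)\le4CM_m$$
against $h^{(m)}$. Apply Lemma 4 to four copies of each of these strategies. ∎

**Corollary 1.** *Under the same assumptions, Theorems 1 and 2 also hold when all regrets are measured in absolute loss.*

*Proof.* The minimax regret of $\mathcal G$ in absolute loss equals $\mathrm{Rad}(\mathcal G)$. The upper bound is Lemma 1 with $z_t=\operatorname{sign}(y_t-\gamma_t)$, and the lower bound comes from $y_t=\xi_t$. Theorem 1 thus follows from Lemma 3 and concatenation. In the proof of Theorem 2, the subadditivity of $\mathrm{Rad}$ under sums of classes replaces Lemma 4. ∎

**Implementation Notes.** For square loss, a budget $P\ge1$ need not be known. Run the AA over the budgets $2^k$, $k\ge0$, with weights $1/((k+1)(k+2))$. This adds $O(\ln(2+\ln P))$ to the regret. Doubling $P$ replaces each $M_m$ with $m\ge2$ by at most $2M_{m/2}$, so rounding the budget up at most triples the sum.

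The strategies are not efficient. Lemma 1 uses backward induction, while Theorem 1 and Lemma 4 average over exponentially large pools.

## 4 Results for Particular Classes

### 4.1 Artificial Classes

The orders of magnitude of the $M_m$ cannot determine $D(T,P)$ more accurately than Theorem 2 does.

**Proposition 1.** *Let $T=2^L$, $a=1/(L+1)$ and $P=1$. There are two convex symmetric classes, each with a norm as its cost of change, that both satisfy $aT\le M_m\le47aT$ for every $m$. For the first, $D(T,1)\le2aT$. For the second, $D(T,1)\ge T$.*

*Proof.* Suppose that a class realises all values in $[-a,a]^n$ on some $n$ signals. Choosing each outcome in $\{-1,1\}$ against the sign of the prediction forces regret at least $n-n(1-a)^2\ge an$.

The first class consists of all functions $\{1,\dots,T\}\to[-a,a]$, with the norm $\|h\|_\infty/(aT)$. Here $K_m=K$, so $M_m\ge aT$. Predicting zero shows that every $M_m$ and $D(T,1)$ are at most $2aT$.

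For the second class let $n_l=T2^{-l}$. A signal is a tuple $x=(x^0,\dots,x^L)$, where $x^l$ is zero or a standard basis vector of $\mathbb R^{n_l}$. The rules and the norm are
$$h(x)=\sum_{l=0}^L\langle h^l,x^l\rangle\quad\text{with all }\|h^l\|_\infty\le a,\qquad\|h\|=\max_l\frac{2^{-l}\|h^l\|_\infty}{2a}.$$

Let $m=2^j$. The class $K_m$ contains every rule whose only nonzero component is $h^j$, so $M_m\ge aT$. Conversely, each $h\in K_m$ has $\|h^l\|_\infty\le2a\min(1,2^{l-j})$. Over $n$ trials, $\mathbb E\|\sum_t\xi_tx^l_t\|_1\le\sqrt{n_ln}$. Lemma 1 therefore gives
$$M_m\le4\cdot2^j\sum_l2a\min(1,2^{l-j})\sqrt{n_ln_j}=8aT\sum_l2^{-|l-j|/2}\le47aT .$$

Now let $x_t^l$ be the basis vector with index $t\bmod n_l$. Choose $y_t=\pm1$ so that Statistician loses at least 1 on each trial. Let coordinate $i$ of $h_t^l$ equal $ay_t$ whenever $t\equiv i\pmod{n_l}$. Interpolate linearly between these times, and keep the coordinate constant before the first and after the last.

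Each coordinate of $h^l$ moves by at most $2a/n_l$ per trial. Hence $\|h_t-h_{t-1}\|\le1/T$, and the path length is at most 1. Since $h_t(x_t)=(L+1)ay_t=y_t$, this predictor has zero loss. ∎

### 4.2 Smooth Decision Rules

Let $H(\varepsilon)$ be the logarithm of the least number of decision rules that approximate a class $F$ uniformly within $\varepsilon$. For $\eta>0$ and $\varepsilon_k=\eta2^{-k}$ we have
$$R(n,F)\le C\Big(H(\eta)+\sum_{k\ge1}\varepsilon_k\min\big\{n,\sqrt{nH(\varepsilon_k)}\big\}\Big).\tag{7}$$

Bounds of this type are due to [16, 17]. We derive (7) here because we need it without an additive constant. Let $\Pi_kh$ be an approximation to $h$ from a smallest $\varepsilon_k$-net, and write
$$h=\Pi_0h+\sum_{k=1}^N(\Pi_kh-\Pi_{k-1}h)+(h-\Pi_Nh).$$
Split each term into four equal parts and apply Lemma 4 with the following guarantees.

- The first term costs $2H(\eta)$, by the AA.
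- The $k$-th difference ranges over at most $e^{2H(\varepsilon_k)}$ functions bounded by $3\varepsilon_k$. It costs $C\varepsilon_k\sqrt{nH(\varepsilon_k)}$, by Lemma 1 and the sub-Gaussian maximal inequality.
- The last term costs $2n\varepsilon_N$, by predicting zero.

Take the first $N\ge0$ with $H(\varepsilon_{N+1})>n$, or let $N\to\infty$ if there is none. This proves (7).

Now let $X=[0,1]^d$. For $s>0$ put $j=\lceil s\rceil-1$. The Hölder norm $\|h\|_s$ is the largest of the uniform norms of the derivatives of order at most $j$ and the $(s-j)$-Hölder constants of those of order $j$. Let $\|h\|_0$ be the uniform norm.

**Corollary 2.** *Let $K=\{h:\|h\|_s\le1\}$ with $s>0$, and measure path length in $\|\cdot\|_\sigma$, where $0\le\sigma\le s$ and $\sigma\notin\{d,d-s\}$. Put*
$$p=1+\frac{\max(d-\sigma,0)}{s},\qquad\kappa=\min\Big\{\frac2{2+p},\frac1p\Big\}.$$
*For $1\le P\le T$, with constants depending only on $s$, $\sigma$ and $d$,*
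$$c\,T(P/T)^\kappa\le D(T,P)\le C\,T(P/T)^\kappa .$$

*Proof. Upper bound.* The unit ball of $\|\cdot\|_s$ has entropy at most $C\varepsilon^{-d/s}$ [23]. Let $H_m$ be the entropy of $K_m$, and let $\varepsilon\le1$. Then $H_m(\varepsilon)=0$ for $\varepsilon\ge\min(1,P/m)$, and
$$H_m(\varepsilon)\le C\min\big\{\varepsilon^{-d/s},\,(P/(m\varepsilon))^{d/\sigma}\big\},$$
where the second entry is omitted if $\sigma=0$. This covers $m=1$ because $P\ge1$. There are two cases.

- If $\sigma<d$, put $u=m\varepsilon^{1-\sigma/s}/P$. Then $mH_m(\varepsilon)\le CP\varepsilon^{-p}\min(u,u^{1-d/\sigma})$. For $\sigma=0$ the minimum is read as $u\mathbf 1_{u<1}$.
- If $\sigma>d$, put $u=m\varepsilon/P$. Then $mH_m(\varepsilon)\le CP\varepsilon^{-1}u^{1-d/\sigma}\mathbf 1_{u<1}$.

In both cases $u$ runs through a geometric progression. For every $\theta>0$ we obtain
$$\sum_m\big(mH_m(\varepsilon)\big)^\theta\le C_\theta\,(P\varepsilon^{-p})^\theta .$$
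Insert (7) into Theorem 2 and use $\min(1,\sqrt v)\le v^\theta$ for $0<\theta\le\frac12$. For any choice of $\theta_k\in\{\frac12,\frac1{2p}\}$,
$$D(T,P)\le C\sum_mmH_m(\eta)+CT\sum_{k\ge1}\varepsilon_k\big(P\varepsilon_k^{-p}/T\big)^{\theta_k}.$$

If $p<2$, take $\eta=(P/T)^{1/(2+p)}$ and all $\theta_k=\frac12$. Both terms are $O(T\eta^2)$.

If $p>2$, take $\eta=1$, so that the first term vanishes, and put $\varepsilon_*=(P/T)^{1/p}$. Take $\theta_k=\frac12$ when $\varepsilon_k>\varepsilon_*$ and $\theta_k=\frac1{2p}$ otherwise. The second term is $O(T\varepsilon_*)$. The value $p=2$ is excluded by $\sigma\ne d-s$.

*Lower bound.* Suppose that $K_m$ realises all values in $[-\beta,\beta]^N$ on $N\le T/m$ signals. Present each of them $\nu=\lfloor T/(mN)\rfloor$ times. Apply Lemma 2(a) and (b) to the constants bounded by $\min(\beta,\nu^{-1/2})$, and concatenate. This gives
$$M_m\ge c\,mN\min\big\{1,\beta\sqrt{T/(mN)}\big\}.\tag{8}$$

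For $\sigma>d$, use constant rules. Take $N=1$, $\beta=\min(1,P/m)$, and the largest $m\le(P^2T)^{1/3}$. Then $M_m\ge cT^{1/3}P^{2/3}$.

For $\sigma<d$, place $N=k^d$ disjoint smooth bumps of width $1/k$ in the cube, with heights in $[-\beta,\beta]$, where $\beta=ck^{-s}$. For small $c$, every such sum $h$ has $\|h\|_s\le1$ and $\|h\|_\sigma\le k^{\sigma-s}$. It therefore lies in $K_m$ for the largest power of two $m\le Pk^{s-\sigma}$, and $\frac12Pk^{sp}\le mN\le Pk^{sp}$. The choices
$$k=\big\lfloor(T/P)^{1/(s(2+p))}\big\rfloor\qquad\text{and}\qquad k=\big\lfloor(T/P)^{1/(sp)}\big\rfloor$$
both satisfy $mN\le T$. In (8) they give $cT(P/T)^{2/(2+p)}$ and $cT(P/T)^{1/p}$, respectively. ∎

When $\sigma>d$, the regret is of order $T^{1/3}P^{2/3}$, the same as for tracking a single number.

For comparison, relearning the class on each of $m$ pieces, as in [14], leads to a balance of the form $mR(T/m,K)+TP^2/m^2$. For $s>d/2$ this gives the exponent $2s/(3s+d)$ in place of $\kappa$, whatever $\sigma$ is. With $s=\sigma=2$ and $d=P=1$ it yields $T^{3/7}$, whereas the minimax rate is $T^{1/3}$.

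### 4.3 Option Prices

We return to the application in [1], but measure the loss on prices rather than on implied volatilities. Assume zero interest and an asset whose price at expiry lies in $[0,1]$. The signal is the strike $x\in[0,1]$, and the outcome is the price of a transaction. A risk-neutral law $\mu$ on $[0,1]$ gives the arbitrage-free call prices
$$c_\mu(x)=\int\max(v-x,0)\,\mu(dv).$$

**Corollary 3.** *Let $1\le P\le T$, and consider all predictors $(c_{\mu_1},\dots,c_{\mu_T})$ with $\sum_t\operatorname{dist}(\mu_t,\mu_{t-1})\le P$. For the total variation distance, the minimax regret is of order $T^{1/3}P^{2/3}$. For the 1-Wasserstein distance, it lies between $cT^{1/3}P^{2/3}$ and $CT^{1/3}P^{2/3}\ln^{5/3}T$.*

*Proof.* For the lower bounds, use the strike 0 and laws on $\{0,1\}$. The price is then the mean of the law, and both distances equal the difference of the means. After an affine change of scale this is the problem for constant rules, to which (8) and Theorem 2 apply.

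For the upper bounds take $K=\{c_\mu-c_\nu\}$. This class is convex and symmetric, and it contains every $c_\mu$ because $c_{\delta_0}=0$. Both distances define norms on its span.

In total variation, $K_m\subseteq(P/m)K$. Bounded convex 1-Lipschitz functions on $[0,1]$ have entropy $O(\varepsilon^{-1/2})$ [24]. So the entropy bounds in the proof of Corollary 2 hold with $s=\sigma=2$ and $d=1$, and the same upper bound follows.

The Wasserstein norm is $\int_0^1|h'|$. Put $r=\min(1,P/m)\ge1/T$. Each $h\in K_m$ is 1-Lipschitz and satisfies $h(1)=0$ and $\int|h'|\le r$. Thus $H_m(\varepsilon)=0$ for $\varepsilon\ge r$.

Let $\varepsilon<r$. Move $x$ from 1 to 0, and approximate $h(x)$ by the last multiple of $\varepsilon$ that $h$ has visited. The approximation has at most $r/\varepsilon$ jumps of size $\pm\varepsilon$, spaced at least $\varepsilon$ apart. Delay each jump to the next point of a grid of spacing $\varepsilon$. The error is then at most $2\varepsilon$, and the grid has at most $2/\varepsilon$ points. Counting positions and signs gives
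$$H_m(2\varepsilon)\le(r/\varepsilon)\ln(4e/r).$$
Hence $mH_m(\varepsilon)\le CP\ln T/\varepsilon$ for all $\varepsilon>0$. With $\eta=(P\ln T/T)^{1/3}$, inequality (7) gives $M_m\le CT^{1/3}(P\ln T)^{2/3}$. Theorem 2 completes the proof. ∎

## 5 Discussion

KAARCh treats a changing rule as a sum of changes and pays for each according to its size. Theorem 2 shows that a form of this idea is minimax, up to a logarithm, for every bounded convex symmetric class. The changes should be grouped by how often they occur, and each group then costs only a constant times the static regret of its own ball, counted once per piece. When these costs fall geometrically on both sides of their maximum, the theorem gives the exact order of the regret. Proposition 1 shows that otherwise the whole logarithm may be needed.

The results have three limits. Unlike KAARCh, our strategies use known bounds on the outcomes and the rules, and they are not efficient. For a class that is not convex and symmetric, the upper bounds apply through its symmetric convex hull, but the lower bounds of Theorems 1 and 2 then concern that hull. Finally, the exact logarithmic factors in the two critical Hölder cases and under Wasserstein drift remain open.
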